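# BLANKS BUY READS, NOT GENERATIONS: WHICH DEPTH OF A KV-SHARING TRANSFORMER SURVIVES PADDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A transformer that shares keys and values across layers has a *read depth* $\rho$, the number of times it consults the whole context afresh, and a *broadcast depth* $\beta$, the number of key–value generations it consults. We ask which of the two can be bought by appending blank tokens to the prompt. Read depth can. After polynomially many blanks, any fixed architecture with $\beta\ge2$ generations is simulated exactly by at most $\beta+2$ global layers. If its attention is sparse, $\beta$ layers that select one position each suffice. The broadcast depth of a sparse model cannot be bought. An explicit task on $N$ bits is solved by $\beta+1$ such layers, while $\beta$ generations must select $N^{1/\beta}/\mathrm{polylog}\,N$ entries per position. This holds at any width and precision, under any reordering, repetition or padding of polynomial length, and no width-independent bound can have a larger exponent. Padded sparse layer maps with at least two generations and no windows are therefore totally ordered by $\beta$. We also determine the exchange rate on parity: a prompt of length $n$ is worth $\Theta(\log n)$ extra reads in every generation but the last.

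## 1 INTRODUCTION

Consulting a cache many times is different from rewriting it many times. Anonymous (2026) made this precise for transformers that share keys and values across layers. They showed that function composition needs fresh reads and that a join needs a second KV generation. They also counted both resources in deployed models: the pre-trained DeepSeek-V4.1-Flash, for example, has 38 global layers, read depth 8 and broadcast depth 4.

These bounds fix the layout of the prompt, but a user can reorder a prompt, repeat it or append blanks. Every blank is one more position that reads and publishes. The composition bound of Chen et al. (2025) relies on only the last position knowing the query, which fails once blanks follow it. Layered path parity, the candidate of Anonymous (2026) for a broadcast hierarchy, drops to two generations once each source vertex has a blank that follows its path.

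Which of the two depths belongs to the task, and which to the way the task is written down?

**Contributions.** We work in the typed model of Anonymous (2026), where all token-wise maps and indexer scores are arbitrary functions.

1. **Read depth does not survive padding** (Theorem 3.1). With blanks, $\beta\ge2$ generations collapse to at most $\beta+2$ global layers. In a sparse model they collapse to $\beta$ layers of top-1 selection.
2. **The broadcast depth of a sparse model does** (Theorem 4.1). Removing one generation raises the number of selected entries from a constant to $N^{1/\beta}/\mathrm{polylog}\,N$, in every format of polynomial length. The bound is tight up to logarithmic factors.
3. **An exchange rate** (Theorem 4.4). With $R_g$ selections in generation $g$ and length $n$, the largest computable parity has about $R_\beta\prod_{g<\beta}(R_g+\log n)$ bits. This answers the question of Anonymous (2026, Section I) on aggregation by sparse reads. It also shows that the number of blanks in Theorem 3.1 must be exponential in the number of reads.
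4. **A classification and a ledger** (Corollary 4.3 and Section 5). Windowless sparse layer maps with at least two generations are totally ordered by $\beta$. Both checkpoints of DeepSeek-V4.1-Flash reduce to four global layers.

Both directions treat a whole generation as one step, in which each position runs an adaptive procedure against a fixed table. For the collapse, blanks guess the transcripts of these procedures and check them in parallel. For the lower bounds, a switching lemma simplifies an entire procedure at once.

**Related work.** The lower bounds of Anonymous (2026) against arbitrarily many reads concern one generation, as do those of Xie et al. (2026) for looped models with a frozen cache. Ours hold for every number of generations.

Padded transformers (Pfau et al., 2024) of unspecified constant depth capture $\mathsf{AC}^0$ or $\mathsf{TC}^0$ (London & Kanade, 2025; Merrill & Sabharwal, 2025; Svete et al., 2026). We borrow from that work the use of blanks as gates and wires. Finding the true transcript as a lexicographic optimum is an idea of Krentel (1988).

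Our hard task is a formula of the kind introduced by Sipser (1983). We use the block restrictions of Håstad (1986), viewed as projections (Rossman et al., 2015), and Razborov's encoding argument (see Beame, 1994; Thapen, 2009). The closest lower bounds are those of Beame & Håstad (1989) for priority PRAMs and of Ding (2026), who proves a switching lemma for top-$k$ attention. They spend a restriction on every step or layer. We spend at most two per generation, which allows polynomially many layers and gives the exponent $1/\beta$.

## 2 STAGES AND STAGED NETWORKS

**Definition 2.1** (Typed model; Anonymous, 2026). A model with $L$ layers maps tokens $x_1,\dots,x_n\in\Sigma$ to states $h_i^{(\ell)}$ of $D$ numbers each, and answers from $h_n^{(L)}$. Its maps are arbitrary and may depend on $n$ and on the position. Layer $\ell$ may attend to a window of the last $w$ positions. It may also attend globally, with $H$ heads of dimension $d$, to keys and values computed from a *source* layer $\sigma(\ell)<\ell$. Global attention is causal and of one of four types:

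- *dense*;
- a *fresh selection* of the top $k$ entries under an arbitrary score of query and key, with ties going to the later position, possibly together with a pool of the top $K$ items under a second score;
- a *re-selection* inside an earlier pool;
- a *reuse* of an earlier selection.

The last two types refer to the same position and the same source. The first two are the *fresh-read* layers, and $\rho$ is their number.

Entries and pool items may summarize aligned spans of at most $c$ positions. A head may join its window items and global items in one softmax, and token-wise maps may read the raw tokens of the window. Numbers have the form $a/2^f$ with integers $|a|<2^p$ and $0\le f\le p$. A head rounds its scores and weights, sums its numerator and denominator exactly, and rounds the quotient.

A model is *sparse* if it has no dense layer, and *windowless* if $w=c=1$. A *fixed architecture* is a family in which $p$ and $\log|\Sigma|$ are $O(\log n)$ and all other size parameters are constant. A *top-1 layer* is a fresh selection with $k=1$ and no pool.

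**Definition 2.2** (Stages). Let $a_1$ be the first fresh-read layer, and let $a_{g+1}$ be the first fresh-read layer whose source is at least $a_g$. Let $\beta$ be the length of this sequence, and put $a_{\beta+1}=L+1$. *Stage* $g$ consists of the layers $a_g,\dots,a_{g+1}-1$.

The layers $a_g$ have distinct sources, so $\beta$ is at most the number of sources, which is the broadcast depth of Anonymous (2026). The two agree on every architecture in their ledger. From now on we count generations by stages.

Let $E_g$ be the sum, over the fresh-read layers of stage $g$, of $k+K$ for a selection and $H(d+1)$ for a dense layer, where $K=0$ if there is no pool. Let $E=\sum_gE_g$. If the model deterministically generates $T\ge0$ tokens before answering, put

$$A=L(w-1)+c,\qquad R_g=A(1+E_g)\ \ (g<\beta),\qquad R_\beta=A(1+E_\beta)+TE,\qquad R=\max_gR_g .$$

In a windowless sparse model with $T=0$, $R_g-1$ is the number of items a position selects in stage $g$.

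**Definition 2.3** (Staged network). A staged network has $n$ cells in each of the stages $0,\dots,\beta$, with values in a finite set. Cell $j$ of stage 0 holds the tokens in $(j-A,j]$. A *pair* $(j,v)$ of a stage is *true* if cell $j$ of that stage holds $v$. A cell of stage $g\ge1$ is computed by a deterministic procedure that adaptively makes at most $R_g$ queries to stage $g-1$. There are two kinds of query.

- A *selection* orders all pairs linearly and returns the first true one.
- A *sum* gives the pairs integer weights and returns the total weight of the true ones.

The output is cell $n$ of stage $\beta$. The network has *bit size* $b$ if values have at most $b$ bits and weights have absolute value at most $2^b$.

**Lemma 2.4** (One stage per generation). *Every typed model is computed by a staged network with the parameters above, in which stages without dense layers make only selections. The bit size is*

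$$b=O\big(A\log|\Sigma|+c\beta Dp+cE'(\log n+cDp)\big),$$

*where $E'$ is the total size of the selections and pools that later layers revisit. For sparse models with $T=0$, the same holds if selections may be reused across different sources, with every $R_g$ replaced by $c(1+E)(w+ck)^L$.*

The proof is in Section A.

**Tasks.** A *format* of length $n$ is a map $\{0,1\}^N\to\Sigma^n$ in which every token depends on at most one input bit. Formats cover reordering, repetition, fixed instructions and blanks.

$\mathsf{NOR}_{\beta+1}(m_0,m)$ is the read-once tree of NOR gates with levels $1,\dots,\beta+1$ above its input bits. Gates of level 1 have $m_0\ge2$ children and all other gates have $m\ge2$, so $N=m_0m^\beta$. Throughout,

$$s=\lceil\log_2(100\beta n)\rceil,\qquad \kappa=\ln(100N).$$

## 3 READ DEPTH DOES NOT SURVIVE PADDING

A position needs many layers because each of its questions depends on the previous answer. A blank that has guessed all the answers can check them at the same time.

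**Theorem 3.1** (One layer per generation). *Let $M$ be a typed model with $\beta\ge2$ stages on prompts of length $n$. Let $\delta\in\{0,1,2\}$ count how many of the stages $1$ and $\beta$ contain a dense layer. There is a model $M'$ with $\beta+\delta$ global layers, one head and constant width such that, for every prompt $x$, $M'$ outputs $M(x)$ on $x$ padded with blanks to length $n'$. Both $\log n'$ and the precision of $M'$ are*

$$O\big(R^2(b+\log n)\big).$$

*If $M$ is sparse, $M'$ has exactly $\beta$ global layers and all are top-1 layers. If $M$ is windowless, so is $M'$. Otherwise $M'$ begins with one attention-free layer that reads the last $A$ raw tokens.*

For a fixed architecture with $T=0$ we have $R=O(1)$ and $b=O(\log n)$. Then $n'$ is polynomial in $n$, and $M'$ is again a fixed architecture.

*Proof idea.* Assign blanks to all possible transcripts of all cells. A wrong transcript of selections has a one-item refutation: a true pair that contradicts a claimed answer or outranks it. One layer per stage thus marks the true transcripts, and one more would fetch the output.

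To save that layer, let a blank guess the final transcript together with transcripts of the cells it names, and check only that the named pairs are true. Many guesses pass, and the real transcript is the lexicographically first among them. We lay the blanks out so that the tie rule picks it (Section B). □

The hypothesis $\beta\ge2$ is needed, because blanks in a single generation have nothing to publish. The pointer-chasing hierarchy of Anonymous (2026, Theorem 3.3) persists for padded windowless models: in its proof, the second player can hold the blanks.

## 4 BROADCAST DEPTH SURVIVES PADDING

Blanks can enumerate the outcomes of a few searches, but not of polynomially many.

**Theorem 4.1** (The price of one generation). *Let $\beta\ge1$ and $f=\mathsf{NOR}_{\beta+1}(m_0,m)$.*

*(a) A windowless model with $\beta+1$ top-1 layers, constant width and precision $O(\log N)$ computes $f$ without blanks.*

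*(b) Let $M$ be a sparse model with at most $\beta$ stages, of any width and precision, with $A\le m_0/(2\kappa)$. If $M$ computes $f$ in some format of length $n$, then*

$$(R+s)(A+s)\;>\;\frac{m}{4224\,\kappa}.$$

*This remains true if $M$ is correct only with probability $2/3$ under a distribution that depends on $\beta,m_0,m,n,A,R$ alone.*

*(c) For $\beta\ge2$ and $1\le r\le m$, a windowless model with $\beta$ stages, $\beta-1+\lceil m/r\rceil$ top-1 layers, constant width and logarithmic precision computes $f$ with at most $m^{r+1}+1$ blanks.*

*(d) Every Boolean function of $N$ bits is computed without blanks by $\beta$ fresh selections with $k=\lceil N^{1/\beta}\rceil$ and width $O(N)$.*

Fix $\beta$ and $A$, and take $m_0=\lceil\log_2^2m\rceil$. At polynomial length, part (b) gives $R\ge N^{1/\beta}/\mathrm{polylog}\,N$. By part (d), no task is harder for models of unrestricted width, up to the logarithmic factor.

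Part (c) shows that the dependence on the length is also right. For $r\le\sqrt m/\log^2m$, the least $R$ at length $m^{\Theta(r)}$ lies between $\Omega(m/(r\log^2m))$ and $\lceil m/r\rceil+1$.

The tool behind part (b) is the following lemma. Partition a set of Boolean variables into blocks. A *random $(q,\theta)$-projection* makes each variable *live* with probability $q$ and each block *free* with probability $\theta$, all independently. Variables that are not live become 0. The live variables of a block $G$ all become one new variable $y_G$ if $G$ is free, and become 1 otherwise.

**Lemma 4.2** (Switching an adaptive procedure). *Let a procedure make at most $R$ selections from cells that are computed by decision trees of depth at most $t\ge1$. Let $u$ be the smaller of $t$ and the largest block size. If $\theta\le1/2$ and $(1-q)^u\ge1/3$, then for every $\Delta\ge1$ the projected procedure is computed by a decision tree of depth less than $\Delta$, except with probability at most*

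$$\binom{R+\Delta}{\Delta}(24\,t\theta)^{\Delta}.$$

The bound does not involve the number of different selections the procedure might make. This is why width and precision drop out.

*Proof idea for Theorem 4.1(b).* One projection removes a level of the formula. By Lemma 4.2 it also turns the cells of one stage into trees of depth below $R+s$. Setting most of the remaining variables to 0 cuts that depth to $s$, ready for the next stage. After $\beta$ rounds, a shallow tree is left to compute a wide NOR (Sections C and D). The constructions are in Section E. □

A *layer map* lists the types and sources of the layers. Let $\mathcal C(\mathcal M)$ be the class of Boolean function families computed, after polynomially many blanks, by windowless fixed architectures with layer map $\mathcal M$ and $T=0$.

**Corollary 4.3** (Generations are the only invariant). *Let $\mathcal M$ and $\mathcal M'$ be sparse layer maps with $\beta\ge2$ and $\beta'\ge2$ stages. Then $\mathcal C(\mathcal M)\subseteq\mathcal C(\mathcal M')$ if and only if $\beta\le\beta'$.*

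*Proof.* A sparse map with $\beta$ stages can run any model of at most $\beta$ top-1 layers, by using its layers $a_1,\dots,a_\beta$ and leaving the others idle. So if $\beta\le\beta'$, Theorem 3.1 gives the inclusion. If $\beta>\beta'$, then $\mathsf{NOR}_{\beta'+1}(\lceil\log_2^2m\rceil,m)$ lies in $\mathcal C(\mathcal M)\setminus\mathcal C(\mathcal M')$ by Theorem 4.1(a) and (b). □

### 4.1 Blanks against reads: the exchange rate

**Theorem 4.4** (Parity). *There is an absolute constant $C$ such that the following hold.*

*(a) If a sparse model with $\beta$ stages, of any width and precision, computes the parity of $N$ uniform bits with probability $2/3$ in a format of length $n$, then*

$$N\;\le\;C^\beta A\,R_\beta\prod_{g<\beta}(R_g+s).$$

*(b) For all $r,\rho_1,\dots,\rho_\beta\ge1$, a windowless model of constant width and logarithmic precision, with $\rho_g$ top-1 layers in stage $g$, computes the parity of*

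$$N=\rho_\beta\prod_{g<\beta}\max\{\rho_g,r\}$$

*bits at padded length $n\le\beta N2^r+1$.*

For fixed $\beta$, the two parts agree up to a constant factor whenever $r\ge\log_2N$.

Anonymous (2026) asked whether windowless sparse models need about $\log_kN$ generations for parity unless their read bandwidth is polynomial. Their bandwidth is at least $E$, so part (a) confirms that a constant number of generations forces polynomial bandwidth. The base of the logarithm, however, is not $k$. At polynomial length and polylogarithmic bandwidth, $\Theta(\log N/\log\log N)$ generations are necessary, and they suffice even with $k=1$.

The theorem also limits the collapse. Take $r=1$ and $\rho_g=\rho/\beta$ in part (b), with $\beta\ge2$ fixed. By part (a), any simulation of this model by $\beta$ windowless top-1 layers has $\log n'=\Omega(\rho^{\beta/(\beta-1)})$. Theorem 3.1 achieves $O(\rho^2\log\rho)$, which for $\beta=2$ is optimal up to the logarithm.

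## 5 A DEPTH LEDGER FOR PADDED PROMPTS

We adopt the layer maps and modelling assumptions of Anonymous (2026, Section G). The last two columns follow from Theorems 3.1 and 4.1(b).

| Architecture | $\rho$ | $\beta$ | Global layers that suffice with blanks | Fails in every format of polynomial length |
|---|---|---|---|---|
| Cross-layer attention, factor 2, $L\ge4$ | $L$ | $L/2$ | $L/2+2$ | not covered (dense) |
| YOIO | 1 | 1 | not covered ($\beta=1$) | $\mathsf{NOR}_2$ |
| DeepSeek-V4.1-Flash | 4 | 4 | 4 | $\mathsf{NOR}_5$ |
| DeepSeek-V4.1-Flash-Base | 8 | 4 | 4 | $\mathsf{NOR}_5$ |
| $L$ separate caches, $j\ge2$ selections reused across them | $j$ | $j$ | $j$ | $\mathsf{NOR}_{j+1}$ |

Generated tokens enter only through $R$. Both DeepSeek checkpoints therefore fail $\mathsf{NOR}_5$ for large $N$ even with $N^{1/4}/\log^3N$ tokens of chain of thought.

The last row uses the final sentence of Lemma 2.4. Reuse across sources can add read depth (Anonymous, 2026, Proposition F.2). In a fixed sparse architecture, however, the extra caches do not act as extra generations.

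## 6 DISCUSSION

The results are asymptotic and non-uniform. At published sizes the polynomial in Theorem 3.1 has enormous degree, so the theorem compares classes of functions and is not a practical compilation.

The lower bounds cover sparse models only, and we do not settle Conjecture 4.3 of Anonymous (2026), which allows dense layers. For dense models, padding brings in a known obstacle. The tests of Section B are exact threshold gates, so a padded fixed architecture with $\beta$ stages is a threshold circuit of depth $O(\beta)$. Conversely, the dense layer of Section B evaluates a layer of majority gates. An infinite padded hierarchy for dense models is thus equivalent to an infinite depth hierarchy in $\mathsf{TC}^0$, which is open.

**Takeaway.** For sparse models:

- once there are two generations, polynomially many blanks replace any constant number of reads;
- neither blanks, repetition nor a short chain of thought replace a generation.

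## A PROOF OF LEMMA 2.4

**Step 1: the cells.** The *record* of position $i$ after layer $\ell$ contains:

- the token $x_i$, the state $h_i^{(\ell)}$, and the states of $i$ at all sources up to $\ell$;
- for each selection or pool made at $i$ so far that a later layer revisits, its members and the source states of their spans.

For $1\le g<\beta$, cell $j$ of stage $g$ holds the records of the positions in $(j-c,j]$ after layer $a_{g+1}-1$. The output cell holds the answer. This gives the stated bit size.

No layer below $a_1$ is global, and a window looks back at most $w-1$ positions. So cell $j$ of stage 0 determines the records of $(j-c,j]$ after layer $a_1-1$.

Every fresh-read layer of stage $g$ has a source below $a_g$. If one of its entries or pool items ends at position $j$, then cell $j$ of stage $g-1$ determines the source states of its span.

**Step 2: one fresh read.** Suppose the queries of position $i$ are known. For a fresh selection, list first the pairs $(j,v)$ for which a visible entry, not yet chosen, ends at $j$. Order them by the score computed from $v$, and then by the tie rule. Repeating this at most $k$ times returns the selected entries with their source states. A pool takes at most $K$ more selections.

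For a dense read, each coordinate of a numerator or denominator, multiplied by $2^{2p}$, is a sum query with weights below $2^{4p}$ in absolute value. There are at most $H(d+1)$ of them.

**Step 3: one cell.** Cell $j$ first fetches the cells of the previous stage at the positions in $(j-A,j]$, with one selection each. It then runs the layers of its stage on this interval, dropping $w-1$ positions on the left after each layer. Windows, raw tokens, re-selections and reuses need only records that it already has. Fresh reads are made as in Step 2. The total is at most $A(1+E_g)$ queries.

**Step 4: generated tokens.** In Step 3, the output cell obtains every prompt state needed by the window of a generated position or by a span that crosses the end of the prompt. It can therefore run the generated positions itself. For each one it makes at most $E$ queries about the items that end inside the prompt, and merges the answers with the remaining items, which it knows.

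**Step 5: reuse across sources.** Compute records recursively, fetching a record once the recursion reaches layer $a_g-1$. A record after layer $\ell$ needs at most $E$ selections and at most $w+ck$ records after layer $\ell-1$, namely those of its window and of the spans of the reused entries. Its cost therefore satisfies $Q_\ell\le(w+ck)Q_{\ell-1}+E$, with $Q_{a_g-1}=1$. Since $w+ck\ge2$, this gives $Q_\ell\le(1+E)(w+ck)^L$. A cell holds at most $c$ records. □

## B PROOF OF THEOREM 3.1

Take the network of Lemma 2.4. Add dummy selections so that every procedure makes exactly $R$ queries on every sequence of answers, including sequences that never occur. A query has at most $P=3n2^b$ possible answers.

**Step 1: candidates.** A *candidate* for a cell is a sequence $\tau=(\tau_1,\dots,\tau_R)$ of possible answers. It determines the query made at each step and a resulting value. A pair $(j,v)$ *refutes* $\tau$ if, at some selection step $t$, either $(j,v)$ precedes $\tau_t$ in the order of that step, or $\tau_t=(j,v')$ with $v'\ne v$.

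We claim that $\tau$ is the actual transcript if and only if

1. no true pair refutes $\tau$, and
2. at every sum step $t$, the true pairs have total weight $\tau_t$.

The actual transcript satisfies both conditions. Any other candidate first departs from it at a step $t$ where the two make the same query. If that query is a sum, condition 2 fails. If it is a selection and $\tau_t$ is false, the true pair of the same cell refutes $\tau$. If it is a selection and $\tau_t$ is true, the actual answer precedes $\tau_t$ and refutes $\tau$.

**Step 2: items.** The *items* of level 0 are the pairs of stage 0, and they are *on* when true. The items of level $g\ge1$ are the candidates for the cells of stage $g$, and they are on when they are actual transcripts. At level $\beta$ we keep only the output cell.

Below level $\beta$, the on items of a level correspond one to one to the true pairs of its stage. Conditions 1 and 2 are thus linear equations in the on-indicators of the level below. We call them the *test* of the item. In a stage without sums the test is *negative*: it says that no item of some fixed set $Z$ is on.

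**Step 3: merging the last two levels.** Suppose stage $\beta$ has no sums. A *plan* consists of a candidate $\tau$ for the output cell and, for each answer $\tau_t=(j_t,v_t)$, a candidate for cell $j_t$ of stage $\beta-1$ whose resulting value is $v_t$. A plan is on if these $R$ candidates are all actual transcripts. Its test is the conjunction of their tests. This is a test on level $\beta-2$, and it is negative if stage $\beta-1$ has no sums.

Order the candidates for the output cell lexicographically. That is, compare two of them at their first difference, in the order of the selection that both make there.

In an on plan, all pairs of $\tau$ are true. The actual transcript extends to an on plan. It also precedes every other candidate whose pairs are all true, because a selection returns the first true pair. So if the plans are listed in reverse lexicographic order of $\tau$, the last on plan contains the actual transcript.

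In this case, replace levels $\beta-1$ and $\beta$ by a single level of plans, and put $\Lambda=\beta-1$. If stage $\beta$ has sums, keep all levels and put $\Lambda=\beta$. Either way, the last on item of level $\Lambda$ determines the output. Each level has at most $S=nP^{R+R^2}$ items.

**Step 4: one equation per test.** A test consists of at most $R^2+1$ equations. On any input, the two sides of each differ by an integer of absolute value at most $2n2^b<P$. Multiply the equations by $1,P,P^2,\dots$ and add them.

If some difference is nonzero, the first such difference is not divisible by $P$, so the combined equation fails. Hence the combined equation is equivalent to the test. Its coefficients are at most $V=P^{R^2+2}$ in absolute value.

**Step 5: layout.** For $1\le g<\Lambda$, create a blank $(e,e')$ for every item $e$ of level $g$ and every item $e'$ of level $g+1$. Do the same for $g=0$ if stage 1 has sums. Place these blanks after the prompt, in order of level. Then place one blank $e$ per item of level $\Lambda$, in the order of Step 3 if the items are plans, and one final blank. There are at most $(\beta+1)S^2+1$ blanks.

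A state holds its position and one integer. At prompt position $j$, the integer encodes cell $j$ of stage 0, obtained from the raw-token window if $A>1$. At a blank $(e,e')$ or $e$, it will be a flag saying whether $e$ is on.

**Step 6: the layers.** With a zero attention query, a top-1 layer returns the state of the selected position exactly. If there are blanks of level 0, one such layer sets their flags by reading the relevant prompt position. Each level $g=1,\dots,\Lambda$ then takes one layer.

*Negative tests.* A blank gives score 1 to the positions that display an on item of its set $Z$, and score 0 to all others. These are prompt positions if $g=1$, and flagged blanks of level $g-1$ otherwise. The blank recomputes the score from the returned state and sets its flag if that score is 0.

*Other tests.* We use a dense version of the retrieval head of Anonymous (2026, Lemma F.1), at precision $p'$. Number the items of level $g$ from 1.

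- A blank $(e,e')$ of level $g-1$ has key $(t,t^2,1)$, where $t$ is the number of $e'$. Its value is its flag times the coefficient of $e$ in the equation of $e'$.
- All other positions have key $(0,0,1)$.
- A blank that tests item number $t'$ uses the query $(p'+1)(2t',-1,-t'^2)$.

The score is $-(p'+1)(t-t')^2$. The weight is 1 if $t=t'$. Otherwise it is below $2^{-p'-1}$ and rounds to 0. So the numerator is the left side of the equation, and the denominator is the known number of items of level $g-1$.

Choose $p'=O(\log(VSn'))$ large enough that all positions, keys, queries, values and scores are exact, and the quotient is rounded by less than $1/(2S)$. The integer numerator can then be recovered, which decides the test.

Finally, one top-1 layer gives score 1 to the flagged blanks of level $\Lambda$. The tie rule returns the last of them, and its position determines the output. The number of global layers is $\Lambda+1$, plus one if stage 1 has sums. This equals $\beta+\delta$. □

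## C PROOF OF LEMMA 4.2

**Step 1: the canonical tree.** Turn each selection into a list of terms, by replacing every pair $(j,v)$ with the paths of the tree of cell $j$ that end in $v$. Each term has at most $t$ literals, on distinct variables. On every input some term is true, and the first true term gives the answer.

Fix a projection $\pi$ and a partial assignment $\alpha$ to its variables $y_G$. An original variable is *undetermined* if it is live and its block is free and unassigned. All other variables have known values. A term is *dead* if one of its literals is known to be false.

Starting from the empty $\alpha$, run the procedure as follows. At the current selection, take the first term that is not dead.

- If it has no undetermined variable, it gives the answer, and we move to the next selection.
- Otherwise query, in a fixed order, all blocks that contain one of its undetermined variables. Call this a *phase*. Extend $\alpha$ and repeat.

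This is a decision tree for the projected procedure. Call $\pi$ *bad* if the tree has depth at least $\Delta$.

**Step 2: encoding.** For a bad $\pi$, take the first $\Delta$ queries on the first path that has that many. They fall into phases $1,\dots,\nu$, of which the last may be cut short. Let $U_i$ be the term of phase $i$, let $\mathcal B_i$ be the set of blocks it queries among these $\Delta$, and let $\alpha_i$ be the assignment before it. The sets $\mathcal B_i$ are disjoint.

For $G\in\mathcal B_i$, let $S_G$ be the set of live variables of $G$ that are negated in $U_i$. Form $\pi'$ from $\pi$ by making each such $G$ non-free and making the variables of $S_G$ non-live.

Under $\pi'$, every literal of $U_i$ in a block of $\mathcal B_i$ is true. Indeed, its negated variables are now 0. Its unnegated variables were live, since $U_i$ was not dead, and are now 1.

The *advice* records the following for each of the $\Delta$ blocks $G$:

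- the number of the selection during which $G$ is queried;
- the place in $U_i$ of a variable of $G$;
- the answer to the query, and whether $G$ is the last block of $\mathcal B_i$;
- the set $S_G$, as a subset of $[u]$ that indexes the variables of $U_i$ in $G$.

The selection numbers are nondecreasing. So the first three entries take at most $\binom{R+\Delta}{\Delta}(4t)^\Delta$ values in total.

**Step 3: decoding.** Let $\pi_i$ be $\pi'$ with the blocks of $\mathcal B_1,\dots,\mathcal B_{i-1}$ restored. Suppose the decoder knows $(\pi_i,\alpha_i)$, as it does for $i=1$.

A variable whose value is known under $(\pi,\alpha_i)$ has the same value under $(\pi_i,\alpha_i)$. The reason is that, in the blocks where the two differ, such a variable is non-live under both.

Each selection completed before phase $i$ was answered by a term known to be true, preceded only by dead terms. Both properties persist under $(\pi_i,\alpha_i)$. The decoder can therefore replay these selections, and it reaches the list of phase $i$, whose number is in the advice.

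In that list, the terms before $U_i$ are still dead. The term $U_i$ is not dead: each of its formerly undetermined literals is now true or, if the phase was cut short, possibly still undetermined. So the decoder finds $U_i$. The advice then gives $\mathcal B_i$, the sets $S_G$ and the answers, and hence $(\pi_{i+1},\alpha_{i+1})$. After phase $\nu$, the decoder has $\pi$.

**Step 4: counting.** We have

$$\Pr[\pi]=\Pr[\pi']\Big(\frac\theta{1-\theta}\Big)^{\Delta}\prod_G\Big(\frac q{1-q}\Big)^{|S_G|}.$$

For fixed advice, the map $\pi\mapsto\pi'$ is injective, so the probabilities $\Pr[\pi']$ sum to at most 1. Also,

$$\sum_{S\subseteq[u]}\Big(\frac q{1-q}\Big)^{|S|}=(1-q)^{-u}\le3,\qquad \frac\theta{1-\theta}\le2\theta .$$

Summing over the advice bounds the probability of a bad projection by $\binom{R+\Delta}{\Delta}(4t\cdot2\theta\cdot3)^\Delta$. □

## D LOWER BOUNDS FOR SECTION 4

By Lemma 2.4, a sparse model is a network of selections. In any format, its cells of stage 0 depend on at most $A$ input bits, so they are decision trees of depth at most $A$.

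### D.1 Proof of Theorem 4.1(b)

If the network has fewer than $\beta$ stages, append stages that copy the output. Suppose that $m\ge4224\,\kappa(R+s)(A+s)$, and put

$$\Delta=R+s,\qquad \theta=\frac1{192(A+s)},\qquad \eta=\frac s{11\Delta}.$$

Then $m\theta\ge22\Delta\kappa$.

**Step 1: the distribution.** Before round $g=1,\dots,\beta$, some nodes of level $g-1$ carry variables. For $g=1$, these are all the input bits. Round $g$ does two things.

1. If $g\ge2$, *thin*: keep each variable independently with probability $\eta$, and set the others to 0.
2. Let the variables below each gate $G$ of level $g$ form a block, and apply a random $(q,\theta)$-projection. Here $q=1/(2A)$ if $g=1$, and $q=1/(2s)$ otherwise. A free gate $G$ now carries the variable $z_G=1-y_G$.

After round $\beta$, choose one remaining variable uniformly, if there is one. Give it a uniform bit $\xi$ and set the others to 0. The substitutions together define a random input.

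**Step 2: the formula survives.** A gate of level 1 has no live child with probability at most $e^{-m_0/(2A)}\le e^{-\kappa}$.

For $2\le g\le\beta$, each child of a gate of level $g$ is free, kept and live with probability $\theta\eta q=\theta/(22\Delta)$, independently. So this gate too has no live child with probability at most $e^{-\kappa}$.

There are at most $N$ gates. Except with probability $0.01$, therefore, every gate of levels $1,\dots,\beta$ has a live child. In that case, by induction on $g$, a free gate $G$ of level $g$ computes $z_G$ after round $g$, and every other gate of that level computes 0. The root is then the NOR of the remaining variables.

Their number is binomial with mean $m\theta\ge22\Delta\kappa$. By the Chernoff bound it is at least $11\Delta\kappa\ge50\Delta$, except with probability $0.01$.

**Step 3: the network simplifies.** First consider thinning a tree of depth below $\Delta$ that repeats no variable on a path. Fix $s$ answer bits and walk down the tree, using these bits at kept variables and 0 elsewhere. The walk meets $s$ kept variables with probability at most $\binom\Delta s\eta^s$. A union bound over the answer bits shows that the thinned tree has depth at least $s$ with probability at most

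$$2^s\binom\Delta s\eta^s\le(2e\Delta\eta/s)^s\le2^{-s}.$$

Next suppose that, before the projection of round $g$, the cells of stage $g-1$ have depth at most $t$, where $t=A$ for $g=1$ and $t=s$ otherwise. Since $q=1/(2t)$, we have $(1-q)^u\ge1/2$, and Lemma 4.2 applies. As $R\le\Delta$, a cell of stage $g$ fails to have depth below $\Delta$ with probability at most

$$4^\Delta(24t\theta)^\Delta\le2^{-\Delta}\le2^{-s}.$$

Over all rounds and cells, the probability of any failure is at most $2\beta n2^{-s}\le0.02$.

**Step 4: conclusion.** If nothing has failed, the output is a tree of depth below $\Delta$ in at least $50\Delta$ variables. Its all-zero path queries the chosen variable with probability at most $0.02$. Otherwise the output does not depend on $\xi$, while $f=1-\xi$. So $M$ is correct with probability at most $1/2+0.06<2/3$. □

### D.2 Proof of Theorem 4.4(a)

Use blocks of size one, with $\theta\le1/2$ and $q=1/(2-\theta)$, so that $1-q\ge1/3$. Such a projection leaves a variable unset with probability $q\theta\ge\theta/2$. Otherwise it assigns a uniform bit, because $1-q=q(1-\theta)$.

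Put $t_1=A$, and $t_g=s$ for $g\ge2$. Apply $\beta$ such projections, with

$$\theta_g=\frac{s}{48e\,t_g(R_g+s)}\quad(g<\beta),\qquad \theta_\beta=\frac1{4800\,t_\beta R_\beta}.$$

For $g<\beta$, use Lemma 4.2 with $\Delta=s$ and the bound $\binom{R_g+s}{s}\le(e(R_g+s)/s)^s$. Given that the cells of stage $g-1$ have depth at most $t_g$, a cell of stage $g$ has depth below $s$ after round $g$, except with probability $2^{-s}$. All these failures together have probability at most $0.01$.

In round $\beta$, use the lemma with $\Delta=1$. The output becomes constant except with probability $24(R_\beta+1)t_\beta\theta_\beta\le0.01$.

Since $\prod_gt_g=As^{\beta-1}$, each variable independently survives all rounds with probability at least

$$\prod_g\frac{\theta_g}2=\Big(9600\,(96e)^{\beta-1}A\,R_\beta\prod_{g<\beta}(R_g+s)\Big)^{-1}.$$

Suppose the claimed inequality fails with $C=48000$. Then some variable survives, except with probability $e^{-5}<0.01$. Filling in the survivors uniformly gives a uniform input, on which a constant output equals the parity with probability $1/2$. The model is thus correct with probability at most $0.53<2/3$. □

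## E CONSTRUCTIONS

As in Section B, a state contains its position. One top-1 layer can then find a visible position whose state satisfies a given condition, or establish that there is none.

**Theorem 4.1(a).** Assign each gate to the last input position below it. In layer $g$, the position of a gate of level $g$ searches the positions of its children for the value 1. It stores 1 if there is none, and 0 otherwise. □

**Theorem 4.1(c).** Compute the levels up to $\beta-2$ as in part (a). The root equals 1 exactly when each of its $m$ children has a child equal to 1.

Split the children of the root into $\lceil m/r\rceil$ groups of size at most $r$. For each group, create one blank for every way of choosing one child of each member. The chosen gates have level $\beta-1$. They all equal 1 exactly when none of their own children equals 1. The blank decides this with one search in layer $\beta-1$ and stores the result as a flag.

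The last position then uses $\lceil m/r\rceil$ layers of source $\beta-1$ to check that every group has a flagged blank. These layers form one stage, so there are $\beta$ stages. □

**Theorem 4.1(d).** Each state includes the indicator vector of the input ones that the position knows. In layer $g$, position $i$ gives top score to the positions $i-ak^{g-1}\ge1$ with $0\le a<k$. It averages the selected vectors and marks the nonzero coordinates, which survive rounding when $2^p\ge k$. By induction, it then knows all ones in $(i-k^g,i]$. After $\beta$ layers, the last position knows the whole input. □

**Theorem 4.4(b).** Arrange the parity as a tree with fan-in $\max\{\rho_g,r\}$ at level $g<\beta$ and fan-in $\rho_\beta$ at the root. We maintain that, after stage $g$, exactly one position reports a value for each node of level $g$, and that this value is correct. At level 0, the input positions report their own bits.

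- If the fan-in at level $g$ is $\rho_g$, give each node one blank. It reads the report of one child per layer and reports their parity.
- Otherwise the fan-in is $r$. Give each node $2^r$ blanks, one for each guess of the values of its children. A blank searches once for a report that contradicts its guess. If there is none, it reports the parity of the guess.

Place the blanks in order of level, and let every layer of stage $g$ read the output of stage $g-1$. Each level below the root uses at most $N2^r$ blanks, and the root uses one. □
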